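# Spectral Maximizers without Cut Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le showed that every weighted graph is cut-similar to a graph whose generalized conductances and second eigenvalues agree, both up to polylogarithmic factors. Their proof rests on Räcke's hierarchical decomposition theorem. We give a short proof that uses no decomposition. It consists of one explicit family of flows, analyzed by a telescoping sum, followed by the Cauchy–Schwarz inequality and a separating hyperplane. The argument allows arbitrary nonnegative weights, preserves all cuts within a factor $1+\varepsilon$, and bounds the ratio of conductance to eigenvalue by $144(1+1/\varepsilon)\ln^2 n$. For fixed $\varepsilon$, we show that this bound is optimal up to a constant.

## 1 Introduction

Spectral clustering replaces the search for a cut of minimum conductance by an eigenvalue computation. The eigenvalue can be much smaller than the conductance, and on some graphs the resulting cuts are poor [8].

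Koutis and Le [10] proved that this gap can nearly be closed by changing the graph. By their main theorem [10, Theorem 3.3], every graph $G$ has an $\tilde O(1)$-cut similar graph $H$ such that

$$\lambda_2(H,B)\le \phi(H,B)\le \tilde O(1)\,\lambda_2(H,B)\qquad\text{for all graphs } B.$$

Here $\phi$ and $\lambda_2$ are the generalized conductance and eigenvalue, defined in Section 3.3, and $\tilde O(1)$ is a factor polylogarithmic in the number of vertices. Most of the difficulty of their proof lies in a cited result, which says that all cuts of a graph can be approximated by one tree of logarithmic diameter [14, 3].

This paper proves the theorem directly. Apart from elementary inequalities and limits, the only fact we use is that a point outside a nonempty closed convex subset of $\mathbb R^N$ can be strictly separated from it by a hyperplane.

## 2 Maximizers from Flows: High-level Overview and Context

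We fix notation, explain what replaces the tree, and relate the argument to earlier work.

### 2.1 Cut and Spectral Domination

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $P=\{(a,b)\in V^2:a<b\}$. A graph $G$ is a vector $w_G\in\mathbb R^P$ of nonnegative weights. It need not be connected. For $x\in\mathbb R^V$ and $e=(a,b)\in P$, put $\nabla x(e)=x_a-x_b$. The Laplacian **quadratic form** is

$$\mathcal R(G,x)=x^TL_Gx=\sum_{e\in P}w_G(e)\,\nabla x(e)^2 .$$

Its value at the indicator vector of $S\subseteq V$ is $cut_G(S)$.

We write $cut_B\le cut_G$ if this holds for every $S$, and $B\preceq G$ if $\mathcal R(B,x)\le\mathcal R(G,x)$ for every $x$. The second relation implies the first. A graph $H$ is **$\rho$-cut similar** to $G$ if some positive multiple $H'$ of $H$ satisfies $cut_G\le cut_{H'}\le\rho\cdot cut_G$.

### 2.2 From Low-diameter Trees to Light Flows

The guiding example of [10] is a balanced binary tree whose leaves are the vertices of a path. Let each leaf send a unit of flow to the root. Each flow is light, since it uses only $O(\log n)$ edges. The flows of two nearby leaves also tend to merge early, so their difference tends to be cheap.

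Neither property requires a tree. Given any metric $d$ on $V$, let a unit of mass start at $u$ and spread through the distributions proportional to $\exp(-2^kd(u,\cdot))$, as $k$ decreases from $+\infty$ to $-\infty$. The logarithm of the normalizing constant grows from $0$ to $\ln n$, and its increments control both properties.

These flows define a graph that spectrally dominates every $B$ with $cut_B\le cut_G$, and whose total edge length in $d$ is at most $O(\log^2 n)$ times that of $G$. A positive combination of all cuts is a metric, so a separating hyperplane turns the bound on lengths into a bound on all cuts at once.

### 2.3 Contributions and Perspective

The contribution is the proof. The route of [10] constructs a hierarchy, shows that it approximates all cuts and has small diameter, and eliminates its internal vertices by a Schur complement. Here Lemma 3.1 and one separation step replace all of this.

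We know of no other published proof of the theorem, although the available tools have improved. There are newer single-tree constructions [16, 12], including one of optimal quality by Hajiaghayi [9], but each is a substantial theorem in itself. One could also start from Räcke's mixtures of trees [15]. That route needs a duality step like ours, and in addition the tree embedding theorem of [5] and control of the depth of the trees. Optimal oblivious routing is now possible without trees, using localization of electrical flows and Brouwer's theorem [7]. However, a congestion guarantee alone does not give the bound on total flow that is needed here. The proof below involves no recursion, random partition, flow-cut gap or bucketing of weights.

Several ingredients are **borrowed**:

- The duality between lengths and capacities is that of Räcke [15], made explicit by Andersen and Feige [2].
- Routing between consecutive scales by the product of two distributions appears in the $\ell_1$-oblivious routings of Rozhoň et al. [17] and Fox [6]. Kyng, Probst Gutenberg and Rieder [11] obtain a tight ratio for such routings using random shifts. These are the closest precedents for Lemma 3.1.
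- The stability of exponential weights is the standard estimate for the exponential mechanism [13]. Our telescoping sum is a smooth version of the sum of logarithmic ball-size ratios in [5].
- The Cauchy–Schwarz step is the congestion-dilation argument of support theory [4], also used in [10].
- Adding to $G$ a 'shortcut' graph with small cuts is an idea of Anari and Oveis Gharan [1].

What we add is that, for exponential weights, the single inequality (2) bounds both the mass and the cost of the flows, with no dependence on the range of distances, and that these two bounds suffice for the theorem.

## 3 Light Flows, Spectral Maximizers and Cheeger Inequalities

The statements come first, and their proofs are collected in Section 3.4. Throughout,

$$\kappa=144\ln^2 n .$$

### 3.1 Definitions of Graph Objects

**Definition 3.1** (Dominator). *A graph $M$ is a dominator of $G$ if $B\preceq M$ for every graph $B$ with $cut_B\le cut_G$.*

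The dominators of $G$ form a closed convex set, because each pair $(B,x)$ imposes one linear inequality on $w_M$.

**Definition 3.2** (Mass and Cost). *A flow is a vector $f\in\mathbb R^P$. Its mass is $\|f\|_1$. Its cost in a metric $d$ on $V$ is*

$$cost_d(f)=\sum_{(a,b)\in P}d(a,b)\,|f(a,b)|.$$

*For a graph $G$ we put $cost_d(G)=cost_d(w_G)$.*

Metrics are always positive on distinct points.

### 3.2 Existence of Spectral Maximizers

**Theorem 3.1** (Spectral Maximizer). *Every graph $G$ has a dominator $M$ with $cut_G\le cut_M\le\kappa\cdot cut_G$.*

Thus $M$ has the two properties for which Koutis and Le use the name **spectral maximizer**. It is cut-similar to $G$, and $\tilde G\preceq\rho M$ whenever $cut_{\tilde G}\le\rho\cdot cut_G$.

### 3.3 Cheeger Inequalities for Spectral Maximizers

**Definition 3.3** (Generalized Conductance and Eigenvalue). *For graphs $H$ and $B\neq0$ on $V$, let*

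$$\phi(H,B)=\min_{S:\,cut_B(S)>0}\frac{cut_H(S)}{cut_B(S)},\qquad \lambda_2(H,B)=\min_{x:\,\mathcal R(B,x)>0}\frac{\mathcal R(H,x)}{\mathcal R(B,x)} .$$

**Theorem 3.2** (Extended Cheeger Inequality). *For every graph $G$ and every $\varepsilon>0$ there is a graph $H$ on the same vertices such that $cut_G\le cut_H\le(1+\varepsilon)\,cut_G$ and, for all graphs $B\ne0$,*

$$\lambda_2(H,B)\le\phi(H,B)\le(1+1/\varepsilon)\,\kappa\cdot\lambda_2(H,B).$$

Taking $\varepsilon=1$ gives [10, Theorem 3.3], with cut similarity $2$ and Cheeger factor $288\ln^2n$.

### 3.4 Proofs

**Lemma 3.1** (Light Flows). *For every metric $d$ on $V$ there are flows $(f_u)_{u\in V}$ such that, for all $u,v\in V$ and $x\in\mathbb R^V$:*

*(i) $\|f_u\|_1\le2\ln n$;*

*(ii) $\sum_{e\in P}f_u(e)\,\nabla x(e)=x_u-\frac1n\sum_{a\in V}x_a$;*

*(iii) $cost_d(f_u-f_v)\le36\ln n\cdot d(u,v)$.*

*Proof.* Fix $u$. For $k\in\mathbb Z$ define

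$$Z_k=\sum_{a\in V}\exp(-2^kd(u,a)),\qquad p_k(a)=\frac{\exp(-2^kd(u,a))}{Z_k},\qquad \Delta_k=\ln\frac{Z_k}{Z_{k+1}}\ge0 .$$

As $k\to-\infty$, we have $Z_k\to n$ and $p_k$ tends to the uniform distribution. As $k\to+\infty$, we have $Z_k\to1$ and $p_k$ tends to the point mass at $u$. In particular,

$$\sum_{k\in\mathbb Z}\Delta_k=\ln n. \tag{1}$$

Let $\delta_k=p_{k+1}-p_k$. Since $p_k(a)=p_{k+1}(a)\exp\big(2^kd(u,a)-\Delta_k\big)$ and $\exp(t)\ge1+t$,

$$\delta_k(a)\le p_{k+1}(a)\,\big(\Delta_k-2^kd(u,a)\big). \tag{2}$$

Write $m_k=\sum_ap_k(a)\,d(u,a)$. The entries of $\delta_k$ sum to zero. Summing (2) first over those $a$ with $\delta_k(a)>0$, and then over all $a$, therefore gives

$$\|\delta_k\|_1\le2\Delta_k\qquad\text{and}\qquad 2^km_{k+1}\le\Delta_k . \tag{3}$$

For $a,b\in V$ let $q_k(a,b)=p_{k+1}(a)\,p_k(b)$. At scale $k$ we send $q_k(a,b)$ units from $a$ to $b$, and we let $f_u$ be the total net flow:

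$$f_u=\sum_{k\in\mathbb Z}g_k,\qquad g_k(a,b)=q_k(a,b)-q_k(b,a)\quad\text{for }(a,b)\in P .$$

**(i)** We have $g_k(a,b)=\delta_k(a)p_k(b)-\delta_k(b)p_k(a)$, so $\|g_k\|_1\le\|\delta_k\|_1\le2\Delta_k$. By (1), the series for $f_u$ converges absolutely and $\|f_u\|_1\le2\ln n$.

**(ii)** The marginals of $q_k$ are $p_{k+1}$ and $p_k$, so

$$\sum_{e\in P}g_k(e)\,\nabla x(e)=\sum_{a,b\in V}q_k(a,b)(x_a-x_b)=p_{k+1}^Tx-p_k^Tx .$$

The sum over $k$ telescopes to the claimed value.

**(iii)** We now show the source vertex as a superscript. By $d(a,b)\le d(u,a)+d(u,b)$, followed by (3) and (1),

$$\sum_k2^k\sum_{a,b\in V}d(a,b)\,q^u_k(a,b)\le\sum_k2^k\big(m^u_{k+1}+m^u_k\big)\le\sum_k\big(\Delta^u_k+2\Delta^u_{k-1}\big)=3\ln n. \tag{4}$$

Let $r=d(u,v)$. Moving the source from $u$ to $v$ changes the numerator and the denominator of $p_k(a)$ by a factor of at most $\exp(2^kr)$ each. Hence, entrywise, $p^v_k\ge\exp(-2\cdot2^kr)\,p^u_k$, and so

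$$q^v_k\ge\exp(-6\cdot2^kr)\,q^u_k\ge(1-6\cdot2^kr)\,q^u_k .$$

The same holds with $u$ and $v$ exchanged, so $|q^u_k-q^v_k|\le6\cdot2^kr\,(q^u_k+q^v_k)$. Applying (4) to both $u$ and $v$ gives

$$cost_d(f_u-f_v)\le\sum_k\sum_{a,b\in V}d(a,b)\,\big|q^u_k(a,b)-q^v_k(a,b)\big|\le6r\,(3\ln n+3\ln n). \qquad\square$$

**Lemma 3.2** (A Cheap Dominator for Each Metric). *For every graph $G$ and metric $d$ on $V$, there is a dominator $M$ of $G$ with $cost_d(M)\le\kappa\cdot cost_d(G)$.*

*Proof.* Take the flows of Lemma 3.1 and set

$$w_M(e)=4\ln n\sum_{(u,v)\in P}w_G(u,v)\,|f_u(e)-f_v(e)| .$$

The cost bound follows from (iii), since $4\cdot36=144$.

Suppose that $cut_B\le cut_G$. For every $h\in\mathbb R^V$,

$$\sum_{(u,v)\in P}w_B(u,v)\,|h_u-h_v|\le\sum_{(u,v)\in P}w_G(u,v)\,|h_u-h_v|, \tag{5}$$

because the two sides are the integrals over $t\in\mathbb R$ of $cut_B(\{u:h_u>t\})$ and $cut_G(\{u:h_u>t\})$. For every $x\in\mathbb R^V$, property (ii), Cauchy–Schwarz and property (i) give

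$$(x_u-x_v)^2=\Big(\sum_{e}\big(f_u(e)-f_v(e)\big)\nabla x(e)\Big)^2\le4\ln n\sum_{e}|f_u(e)-f_v(e)|\,\nabla x(e)^2 .$$

Multiply by $w_B(u,v)$ and sum over $(u,v)\in P$. Then, for each $e$, apply (5) with $h_u=f_u(e)$. The result is $\mathcal R(B,x)\le\sum_ew_M(e)\nabla x(e)^2=\mathcal R(M,x)$. $\square$

*Proof.* (of Theorem 3.1) View cut functions as vectors indexed by the nonempty proper subsets of $V$, and let

$$U=\{z:\ z\ge cut_M\text{ for some dominator }M\text{ of }G\}.$$

This set is convex, and it is nonempty by Lemma 3.2. It is also closed. Indeed, along a convergent sequence in $U$, the singleton cuts bound the weights of the corresponding dominators, so a subsequence of them converges to a dominator.

Suppose that $\kappa\cdot cut_G\notin U$. Strict separation gives a vector $y$ and a number $t$ with

$$\kappa\,y^Tcut_G<t\le y^Tz\qquad\text{for all }z\in U. \tag{6}$$

Since $U$ is closed under increasing coordinates, $y\ge0$. Since the vectors in $U$ are nonnegative, (6) survives a small increase of all coordinates of $y$. We may therefore assume that every $y_S$ is positive. Then

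$$d(u,v)=\sum_Sy_S\,|\mathbf 1_S(u)-\mathbf 1_S(v)|$$

is a metric, and $cost_d(A)=y^Tcut_A$ for every graph $A$. So (6) says that every dominator $M$ has $cost_d(M)>\kappa\cdot cost_d(G)$, contradicting Lemma 3.2.

Hence some dominator $M$ has $cut_M\le\kappa\cdot cut_G$. Taking $B=G$ in Definition 3.1 gives $cut_G\le cut_M$. $\square$

*Proof.* (of Theorem 3.2) Let $H=G+(\varepsilon/\kappa)M$, with $M$ from Theorem 3.1. Then $cut_G\le cut_H\le(1+\varepsilon)\,cut_G$.

Fix $B\ne0$ and write $\phi=\phi(H,B)$. Indicator vectors show that $\lambda_2(H,B)\le\phi$. For the other inequality, note that $\phi\cdot cut_B\le cut_H\le(1+\varepsilon)\,cut_G$. Since $M$ is a dominator,

$$\frac{\phi}{1+\varepsilon}\,B\preceq M\preceq\frac{\kappa}{\varepsilon}\,H .$$

This gives $\phi\le(1+1/\varepsilon)\,\kappa\cdot\lambda_2(H,B)$. $\square$

## 4 A Matching Lower Bound

This section is not needed for the main theorem. It shows that, for fixed $\varepsilon$, the order $\log^2n$ in Theorem 3.2 cannot be improved. The test vectors are the logarithmic potentials familiar from classical potential theory.

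**Theorem 4.1** (Lower Bound for the Path). *Let $G$ be the unit-weight path $1,2,\dots,n$. Suppose that $H$ is $\rho$-cut similar to $G$ and that $\phi(H,B)\le\gamma\,\lambda_2(H,B)$ for all $B\neq0$. Then*

$$\rho\gamma\ge\frac1{14}\ln^2\frac{n+1}2 .$$

*Proof.* The hypothesis on $\gamma$ is invariant under scaling $H$, so assume $cut_G\le cut_H\le\rho\cdot cut_G$. For $s\in V$ define $x^s_u=\ln(1+|u-s|)$.

Fix $u<v$ and put $r=v-u$. With $j=1+\min(|u-s|,|v-s|)$, we have $|x^s_u-x^s_v|\le\ln(1+r/j)$. Each integer $j\ge1$ arises from at most four values of $s$. Therefore

$$\sum_{s\in V}(x^s_u-x^s_v)^2\le4\int_0^\infty\ln^2(1+r/t)\,dt=\frac{4\pi^2}{3}\,r\le14\,r .$$

The pair $(u,v)$ crosses exactly $r$ of the cuts $\{1,\dots,i\}$, so

$$\sum_{s\in V}\mathcal R(H,x^s)\le14\sum_{i=1}^{n-1}cut_H(\{1,\dots,i\})\le14\rho n .$$

Choose $s$ with $\mathcal R(H,x^s)\le14\rho$. Let $B$ be a single unit edge joining $s$ to an endpoint of the path farthest from $s$. Then $\mathcal R(B,x^s)\ge\ln^2\frac{n+1}2$. Every nontrivial cut of $H$ has weight at least $1$, so

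$$1\le\phi(H,B)\le\gamma\,\lambda_2(H,B)\le\frac{14\rho\gamma}{\ln^2\frac{n+1}2}. \qquad\square$$

## Conclusion

The existence of spectral maximizers, and with it the extended Cheeger inequality of Koutis and Le, follows from an elementary estimate on exponential weights and convex separation. For constant cut similarity, the resulting Cheeger factor has the optimal order $\log^2n$. Like the theorem it reproves, our result is an existence statement. It does not provide the sparse tree representation or the nearly-linear time construction that come with the approach of [10]. We leave open whether the flows of Lemma 3.1 lead to a practical spectral modification algorithm.
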